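\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\setcitestyle{round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{WHEN THE NUMBER OF NASH EQUILIBRIA STOPS GROWING: ANTI-COORDINATION GAMES ON LADDER-LIKE REGULAR GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we determine how far the exponential growth of the number of pure Nash Equilibria (NE), known for anti-coordination games on the circular ladder, extends to $d$-regular graphs of bounded bandwidth. All edges carry the same symmetric two-choice game, with payoffs for which no player can be indifferent. Each player then avoids a given strategy exactly when at least $k$ neighbours use it, where $k\le (d+1)/2$. For every $d\ge 25$ there is a dichotomy. If $k=1$ or $d\le 2k+2$, the number of NE is always exponential in the number of players. Otherwise there are arbitrarily large connected examples with a bounded number of NE, and with \emph{exactly one} if $k\ge 6$ or $d$ is large enough. Exponential growth holds for every $k$ when $d\le 9$, and it can fail when $d=13$.
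\end{abstract}

\bigbreak
{\emph{Keywords}: graphical game; anti-coordination; regular graph; bandwidth; unique Nash Equilibrium}
\bigbreak
{Subject Classification: 91A43, 05C57, 05C69.}

\section{Introduction}\label{sec:intro}

In a graphical game [\citet{KLS}] the payoff of a vertex depends only on its own strategy and on those of its neighbours. Anti-coordination games [\citet{Bramoulle}], in which neighbours prefer to differ, are a basic example. For these games it was found in [\citet{SM}] that the ladder and the circular ladder with $n$ players have of the order of $\varphi^{n/2}$ pure NE, where $\varphi$ is the golden ratio, whatever the generic payoffs. The authors of that paper ask what becomes of their count on regular graphs of other degrees.

Other work also points to an abundance of equilibria. For extreme payoffs the NE are the maximal independent sets, and induced matchings produce exponentially many of those (see for example [\citet{KP}]). Locally optimal cuts of random regular graphs are counted by the cavity method in [\citet{BAKZ}], and a general upper bound follows from [\citet{Spink}]. Uniqueness criteria are known for continuous actions [\citet{BKD}], and games with individual thresholds are studied in [\citet{Qiu}]. For identical two-choice players on a regular graph, we know of no earlier example with a unique pure NE, or of a growing family of fixed degree with boundedly many.

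We show that such examples exist, even among graphs that are long and thin like a ladder. A graph has \emph{bandwidth} at most $w$ if its vertices can be numbered $1,\dots,n$ so that the numbers of adjacent vertices differ by at most $w$. For the circular ladder one can take $w=4$. On a $d$-regular graph, generic payoffs matter only through an integer threshold $1\le k\le (d+1)/2$, defined in section \ref{sec:def}. Our results are the following.
\begin{itemize}
\item If $k=1$, or $d\le 2k+2$, or $d\le 9$, then every $d$-regular graph with $n$ vertices and bandwidth at most $w$ has at least $e^{c_dn/w}$ pure NE, where $c_d>0$ (Theorem \ref{thm:lower}).
\item In all other cases with $d\ge 25$, there are infinitely many connected $d$-regular graphs of bounded bandwidth with a bounded number of pure NE. That number can be made equal to one if $k\ge6$ or if $d$ exceeds an absolute constant (Theorem \ref{thm:upper}).
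\end{itemize}
Both questions, growth at bounded bandwidth and uniqueness, are thus settled for all but finitely many pairs $(d,k)$.

\section{Definition of the game}\label{sec:def}

All graphs are finite, simple and non-empty, and NE always means pure NE. The players are the vertices of a $d$-regular graph $G$, with $d\ge1$. Each player chooses $a$ or $b$, plays the game of table \ref{tab:payoff} against every neighbour, and receives the average payoff. As in [\citet{SM}], we put $x=r-p$ and $y=q-s$, and anti-coordination means $x,y>0$. Exchanging the names of the strategies if necessary, we assume $y\le x$.

\begin{table}[h]
\centering
\caption{The game played on each edge. The row player's payoff is listed first.}
\label{tab:payoff}
\begin{tabular}{|c|cc|}
\hline
 & $a$ & $b$\\ \hline
$a$ & $(p,p)$ & $(q,r)$\\
$b$ & $(r,q)$ & $(s,s)$\\ \hline
\end{tabular}
\end{table}

If $j$ neighbours play $a$, the advantage of $a$ over $b$ is $((d-j)y-jx)/d$. Throughout the paper the payoffs are \emph{generic}, meaning that $dy/(x+y)$ is not an integer. The \emph{threshold} is
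\[
k=\left\lceil \frac{dy}{x+y}\right\rceil,\qquad\text{so that}\qquad 1\le k\le \frac{d+1}{2}.
\]
We identify a profile with the set $A$ of players who choose $a$. It is a NE exactly when
\begin{equation}\label{eq:rule}
v\in A\iff v\text{ has at most }k-1\text{ neighbours in }A
\end{equation}
for every vertex $v$. We write $N(G)$ for the number of NE.

Our examples are built from irregular pieces, so we also use (\ref{eq:rule}), with the same $k$, as the definition of a NE of any graph of maximum degree at most $d$. Such sets always exist [\citet{Favaron}]. We need the usual potential argument in a quantitative form. Let $e(X)$ be the number of edges inside a set $X$, and put
\[
\Psi(X)=(2k-1)|X|-2e(X).
\]

\begin{lemma}\label{lem:potential}
Every set that maximises $\Psi$ is a NE. For every set $X$ there is a NE $A$ with
$\Psi(A)\ge\Psi(X)+|A\triangle X|$.
\end{lemma}

\begin{proof}
Adding a vertex with $j$ neighbours in $X$ changes $\Psi$ by $2k-1-2j$, and removing one changes it by the opposite amount. So switching a player who violates (\ref{eq:rule}) raises $\Psi$ by at least $1$. Starting from $X$, switch such players one at a time. The process stops at a NE $A$, after at least $|A\triangle X|$ steps.
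\end{proof}

The number $N(G)$ is the product of the corresponding numbers for the components of $G$. Each factor is at least $1$, so no component has more NE than $G$.

\section{Case when $k=1$, $d\le 2k+2$ or $d\le 9$}\label{sec:lower}

In each of these three situations we have
\begin{equation}\label{eq:star}
2(k-1)\left\lfloor\frac{(d+1)^2}{4}\right\rfloor<dk(k+1)
\end{equation}
(see appendix \ref{app:arith}), and this inequality is all that we use.

\begin{theorem}\label{thm:lower}
Suppose that (\ref{eq:star}) holds. Every $d$-regular graph $G$ with $n$ vertices and bandwidth at most $w$ satisfies
\[
N(G)\ge \exp\left(\frac{n}{216\,d^6(d+1)^3\,w}\right).
\]
In particular, every $d$-regular graph has at least two NE.
\end{theorem}

We first find a profile whose potential is too high for it to travel to the maximiser of $\Psi$. We then mix the two profiles block by block. In this section $G$ is $d$-regular with $n$ vertices, (\ref{eq:star}) holds, and
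\[
\eta=\frac{1}{d(d+1)}.
\]

\subsection{A distant profile}

\begin{lemma}\label{lem:distant}
Let $A$ be a set of vertices and $B$ its complement. There is a set $U\subseteq B$ with
\[
\Psi(U)+|U|+|A|\ge\Psi(A)+2\eta|B|.
\]
\end{lemma}

\begin{proof}
For $v\in B$ let $D_v$ be the number of its neighbours in $B$. Counting the edges between $A$ and $B$ gives $d|A|-2e(A)=\sum_{v\in B}(d-D_v)$. Since $2(k-1)\le d$,
\begin{equation}\label{eq:Aside}
\frac{\Psi(A)-|A|}{2}=(k-1)|A|-e(A)\le\sum_{v\in B}\frac{(k-1)(d-D_v)}{d}.
\end{equation}

We choose $U$ by a random ordering, as in the standard proof of the Caro--Wei bound [\citet{AS}]. Order $B$ uniformly at random, let $\rho_v$ be the number of neighbours of $v$ in $B$ that precede $v$, and put $U=\{v\in B:\rho_v\le k-1\}$. Then $e(U)\le\sum_{v\in U}\rho_v$, and $\rho_v$ is uniform on $\{0,\dots,D_v\}$. Hence some ordering gives
\begin{equation}\label{eq:Uside}
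\frac{\Psi(U)+|U|}{2}=k|U|-e(U)\ge\sum_{v\in B}\frac{1}{D_v+1}\sum_{j=0}^{D_v}\max(k-j,0).
\end{equation}

By (\ref{eq:Aside}) and (\ref{eq:Uside}), it remains to show that
\[
f(D)=\frac{1}{D+1}\sum_{j=0}^{D}\max(k-j,0)-\frac{(k-1)(d-D)}{d}
\]
is at least $\eta$ for every integer $0\le D\le d$. For $k\le D\le d$ we have
\[
f(D)=\frac{dk(k+1)-2(k-1)(d-D)(D+1)}{2d(D+1)}.
\]
The numerator is an even integer. It is positive by (\ref{eq:star}), because $(d-D)(D+1)\le\lfloor (d+1)^2/4\rfloor$. So $f(D)\ge\eta$. For $0\le D\le k$ we have
\[
f(D)=1-D\left(\frac12-\frac{k-1}{d}\right),
\]
which is non-increasing in $D$. So $f(D)\ge f(k)\ge\eta$.
\end{proof}

\subsection{Counting with blocks}

We use the bounded differences inequality [\citet{McDiarmid}]. It says that if $F$ is a function of independent random variables, and changing the $i$-th variable changes $F$ by at most $c_i$, then $\Pr(F\le\mathbb{E}F-t)\le\exp(-2t^2/\sum_i c_i^2)$ for all $t>0$.

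\begin{proposition}\label{prop:blocks}
Suppose that the vertices of $G$ are partitioned into blocks of size at most $M$, and that at most $\eta n/3$ edges join different blocks. Then
\[
N(G)\ge\exp\left(\frac{\eta^2n}{72d^2M}\right).
\]
\end{proposition}

\begin{proof}
Let $A_0$ maximise $\Psi$, and let $B$ be its complement. Since $A_0$ is a NE, each of its vertices has at least $d-k+1>d/2$ neighbours in $B$. Hence $|A_0|\le2|B|$ and $|B|\ge n/3$. Let $U\subseteq B$ be given by Lemma \ref{lem:distant} applied to $A_0$.

Form a random set $X$ by tossing a fair coin for each block $R$, independently, to decide whether $X\cap R$ is $A_0\cap R$ or $U\cap R$. As $A_0$ and $U$ are disjoint, an edge between two blocks lies inside $X$ with probability at most $1/4$. Therefore
\[
\mathbb{E}\,e(X)\le\frac{e(A_0)+e(U)}{2}+\frac{\eta n}{12},
\qquad
\mathbb{E}\,\Psi(X)\ge\frac{\Psi(A_0)+\Psi(U)}{2}-\frac{\eta n}{6}.
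\]

Fix a NE $A$ and put $F_A=\Psi(X)+|A\triangle X|$. By the triangle inequality,
\[
\mathbb{E}\,|A\triangle X|=\frac{|A\triangle A_0|+|A\triangle U|}{2}\ge\frac{|A_0|+|U|}{2}.
\]
Lemma \ref{lem:distant} now gives
\[
\mathbb{E}F_A\ge\Psi(A_0)+\eta|B|-\frac{\eta n}{6}\ge\Psi(A)+\frac{\eta n}{6}.
\]
Switching one vertex changes $\Psi(X)$ by at most $2d-1$ and $|A\triangle X|$ by $1$. So the coin of the block $R$ changes $F_A$ by at most $2d|R|$, and $\sum_R(2d|R|)^2\le4d^2Mn$. It follows that
\[
\Pr\big(F_A\le\Psi(A)\big)\le\exp\left(-\frac{\eta^2n}{72d^2M}\right).
\]
By Lemma \ref{lem:potential}, every outcome $X$ satisfies $F_A\le\Psi(A)$ for at least one NE $A$. So these $N(G)$ probabilities add up to at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Cut the numbering into consecutive blocks of $M=3d^2(d+1)w$ vertices, the last block possibly being shorter. There are at most $n/M$ cuts. An edge across a cut has an end among the $w$ vertices just before it. So at most $dwn/M=\eta n/3$ edges join different blocks, and Proposition \ref{prop:blocks} gives the bound. The bound exceeds $1$ for every $w$, which gives the last statement.
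\end{proof}

The proposition also covers the planar graphs of degree four proposed at the end of [\citet{SM}].

\begin{corollary}
There is an absolute constant $c>1$ such that $N(G)\ge c^n$ for every regular planar graph $G$ of positive degree with $n$ vertices, and all generic payoffs.
\end{corollary}

\begin{proof}
Here $d\le5$, so (\ref{eq:star}) holds. For every $M\ge1$, one can delete $O(n/\sqrt M)$ vertices from a planar graph so that all remaining components have at most $M$ vertices [\citet{LT}]. Take these components and the single deleted vertices as blocks, with $M$ a large absolute constant, and apply Proposition \ref{prop:blocks}.
\end{proof}

\section{Case when $k\ge2$ and $d\ge 2k+3$}\label{sec:upper}

In this section we assume $k\ge2$ and $d\ge2k+3$, together with the condition
\begin{equation}\label{eq:amp}
\begin{cases}
d\ge13 & \text{if }k=2,\\
d(k^2-k-4)>2k(k^2-1) & \text{if }k\ge3.
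\end{cases}
\end{equation}
Condition (\ref{eq:amp}) follows from the other two assumptions whenever $d\ge25$ (see appendix \ref{app:arith}).

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $d\ge2k+3$, and suppose that (\ref{eq:amp}) holds.
\begin{itemize}
\item[(i)] There are constants $w$ and $C$, depending only on $d$ and $k$, and infinitely many connected $d$-regular graphs $G$ of bandwidth at most $w$ with $N(G)\le C$.
\item[(ii)] If moreover $k\ge6$, or $d\ge d_0$ for a certain absolute constant $d_0$, then (i) holds with $C=1$.
\end{itemize}
\end{theorem}

All graphs in this section have maximum degree at most $d$. A vertex $v$ has $d-\deg v$ \emph{free slots}. An \emph{extension} of a graph $H$ is any graph of maximum degree at most $d$ that contains $H$ as a subgraph. A vertex of $H$ is \emph{forced} to a strategy if it plays that strategy in every NE of every extension of $H$. A forced vertex thus remains forced when vertices and edges are added. By (\ref{eq:rule}), every NE obeys three rules:
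\begin{itemize}
\item[(R1)] A vertex with at least $k$ neighbours playing $a$ plays $b$.
\item[(R2)] A vertex with at least $d-k+1$ neighbours playing $b$ plays $a$.
\item[(R3)] Vertices with the same neighbours play the same strategy.
\end{itemize}

We use two kinds of building block. A \emph{source} creates one forced vertex from nothing, although its other vertices may be undecided. An \emph{amplifier} uses up free slots of forced vertices and returns more than it used. A few sources followed by many amplifiers give (i). For (ii), the surplus of the amplifiers is fed back to fix the undecided vertices of the sources.

\subsection{Amplifiers}

Consider a graph whose vertex set is split into an independent set $S$ and a set $T$, and in which every vertex of $S$ has a free slot. For $U\subseteq T$, let $S_U$ be the set of vertices of $S$ with at most $k-1$ neighbours in $U$. The graph is an \emph{amplifier} if:
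\begin{itemize}
\item[(A1)] every non-empty $U\subseteq T$ contains a vertex with at least $k$ neighbours in $U\cup S_U$;
\item[(A2)] $T$ has more free slots in total than $S$.
\end{itemize}
Each edge between $S$ and $T$ uses one slot on each side, so (A2) is equivalent to
\begin{equation}\label{eq:surplus}
d\,(|T|-|S|)-2e(T)>0.
\end{equation}

\begin{lemma}\label{lem:force}
Suppose that a graph $H$ contains an amplifier, and that every free slot of $S$ is filled in $H$ by an edge to a vertex that lies outside the amplifier and is forced to $b$. Then, in $H$, the set $T$ is forced to $b$ and the set $S$ is forced to $a$.
\end{lemma}

\begin{proof}
Let $A$ be a NE of an extension of $H$, and put $U=A\cap T$. If $v\in S$, all neighbours of $v$ in $A$ belong to $U$. So $S_U\subseteq A$. If $U$ were non-empty, (A1) would give a vertex of $A$ with $k$ neighbours in $A$, contrary to (R1). Hence $U=\emptyset$ and $S=S_U\subseteq A$.
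\end{proof}

\begin{lemma}\label{lem:amp}
An amplifier exists.
\end{lemma}

\begin{proof}
Suppose first that $k=2$. Let $T=\{u_0,u_1,u_2,u_3\}$ be a clique, let $S=\{v_1,v_2,v_3\}$, and join $v_i$ to every vertex of $T$ except $u_i$. If $|U|=1$, then $S_U=S$, and every vertex of $T$ has at least two neighbours in $S$. If $|U|=2$, write $U=\{u_i,u\}$ with $i\ge1$. Then $v_i\in S_U$, and $u$ is adjacent to $u_i$ and $v_i$. If $|U|\ge3$, the edges of the clique suffice. So (A1) holds. The left side of (\ref{eq:surplus}) is $d-12>0$.

Now let $k\ge3$, and let $L$ be a large integer. The set $T$ is the union of disjoint cliques $Q_1,\dots,Q_L$ and $Q'_1,\dots,Q'_L$, each with $k+1$ vertices. We call $i$ the \emph{index} of $Q_i$ and $Q'_i$, and put $Q_i=Q'_i=\emptyset$ for $i\notin\{1,\dots,L\}$. The set $S$ has two kinds of vertex.
\begin{itemize}
\item For $1\le t\le L+k$ and $0\le j\le k-1$ there is a vertex $v(t,j)$, whose \emph{position} is $t$. Put $j'=k-1-j$. The vertex $v(t,j)$ is joined to all of $Q_{t-j}$ if $j\ge1$, and to all of $Q'_{t-j'}$ if $j'\ge1$.
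\item Split $T$ into $\lceil |T|/(k-1)\rceil$ groups of at most $k-1$ vertices. For each group there is a \emph{guard}, joined to the vertices of that group.
\end{itemize}
A vertex in a clique of index $i$ is adjacent to the other $k$ vertices of its clique, to one guard, and to exactly one vertex at each of the positions $i+1,\dots,i+k-1$. So degrees in $T$ equal $2k$, and degrees in $S$ are at most $2k+2<d$.

To check (A1), take a non-empty $U\subseteq T$. Among the cliques that meet $U$, choose one that maximises $i+m$, where $i$ is its index and $m$ is the number of its vertices in $U$. Let $u$ be one of those $m$ vertices.

Consider any vertex $v(t,j)$ with $t\ge i+m$. If $Q_{t-j}$ meets $U$, then maximality gives
\[
t-j+|Q_{t-j}\cap U|\le i+m\le t.
\]
So $|Q_{t-j}\cap U|\le j$ in all cases, and similarly $|Q'_{t-j'}\cap U|\le j'$. As $j+j'=k-1$, we get $v(t,j)\in S_U$. Thus $u$ has at least $k-m$ neighbours of the first kind in $S_U$. Its guard is also in $S_U$, and it has $m-1$ neighbours in $U$. The total is at least $k$, which proves (A1).

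Finally, as $L\to\infty$ with $d$ and $k$ fixed,
\[
|T|=2L(k+1),\qquad e(T)=Lk(k+1),\qquad |S|=Lk+\frac{2L(k+1)}{k-1}+O(1).
\]
So the left side of (\ref{eq:surplus}) equals
\[
\frac{L}{k-1}\Big[d(k^2-k-4)-2k(k^2-1)\Big]+O(1),
\]
which is positive for large $L$ by (\ref{eq:amp}).
\end{proof}

\subsection{Sources}

A \emph{source} is a graph $J$ with a vertex $z$ that has degree at most $d-3$ and is forced to $b$. The source is \emph{lockable} if it has a possibly empty set of \emph{anchors}, distinct from $z$ and of degree at most $k-1$, with the following property: all NE of extensions of $J$ in which every anchor plays $a$ induce one and the same profile on $J$.

\begin{lemma}\label{lem:source}
A source exists.
\end{lemma}

\begin{proof}
Take a complete bipartite graph with sides $P$ and $W$, where $|P|=d-k+1$ and $|W|=d$. Join a new vertex $u'$ to $d-k+1$ vertices of $W$, and let $u$ be another vertex of $W$. As $k\ge2$, this is possible, all degrees are at most $d$, and both $u$ and $u'$ have a free slot.

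Consider a NE of an extension. The vertices of $P$ have no free slots, so they agree by (R3). Since $|P|=d-k+1\ge k$, rules (R1) and (R2) show that all of $W$ plays the strategy opposite to that of $P$. If $W$ plays $b$, then $u'$ plays $a$ by (R2). Hence at least one of $u,u'$ plays $a$.

Take $k$ disjoint copies of this graph, and join a new vertex $z$ to all copies of $u$ and $u'$. It has degree $2k\le d-3$ and is forced to $b$ by (R1).
\end{proof}

The large set $P$ in this source cannot be controlled from outside. In the next one we replace it by small classes whose sizes never add up to a critical value. A similar subset-sum device is used for internal partitions in [\citet{Shapko}].

\begin{lemma}\label{lem:lock}
If $k\ge6$, a lockable source exists.
\end{lemma}

\begin{proof}
Write $d-1=m_1+\dots+m_h$ with integers $k/2\le m_i\le k-2$ (see appendix \ref{app:arith}). A \emph{unit} consists of:
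\begin{itemize}
\item disjoint sets $P_1,\dots,P_h$ with $|P_i|=m_i$, whose union is called $P$;
\item for each $i$, a set of $k$ anchors, each joined to all of $P_i$;
\item a set $W$ of $d-k$ vertices, each joined to all of $P$, one of which is called $u$;
\item a vertex $u'$ joined to all of $W\setminus\{u\}$.
\end{itemize}
The vertices of $P$ and of $W\setminus\{u\}$ have degree $d$. The vertex $u$ has one free slot, $u'$ has $k+1$ free slots, and the anchors have degree at most $k-2$.

Consider a NE of an extension of a unit. By (R3) the vertices of each $P_i$ agree. The number of vertices of $P$ playing $a$ is therefore at most $k-2$ if at most one class plays $a$, and at least $k$ otherwise. A vertex of $W$ has at most one neighbour outside $P$. So all of $W$ plays $a$ in the first case, and all of $W$ plays $b$ in the second. If $W$ plays $a$, then $u'$ plays $b$, since $d-k-1\ge k$. Consequently
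\begin{equation}\label{eq:pair}
\text{at least one of $u,u'$ plays $b$.}
\end{equation}

Now take $k$ \emph{main} units, and two \emph{auxiliary} units for each of them, all disjoint. Join the vertex $u'$ of each main unit to the vertices $u$ and $u'$ of both its auxiliary units. Join a new vertex $z$ to the vertices $u$ and $u'$ of every main unit. Each $u$ has received one edge and each $u'$ at most five, so all degrees are at most $d$. The degree of $z$ is $2k\le d-3$.

Suppose that the vertex $u$ of a main unit plays $b$. Then its whole set $W$ plays $b$. By (\ref{eq:pair}) for the two auxiliary units, the vertex $u'$ of the main unit has at least $(d-k-1)+2$ neighbours playing $b$, so it plays $a$ by (R2). Thus each main unit gives $z$ a neighbour playing $a$, and $z$ is forced to $b$. This holds whatever the anchors play.

Finally, suppose that all anchors play $a$. Then every set $P$ plays $b$ by (R1), so every set $W$ plays $a$ and every vertex $u'$ plays $b$. The profile on the source is determined.
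\end{proof}

For small $k$ we use a random cover-free family, in the sense of [\citet{EFF}].

\begin{lemma}\label{lem:small}
There is an absolute constant $d_0$ such that a lockable source exists whenever $2\le k\le5$ and $d\ge d_0$.
\end{lemma}

\begin{proof}
Let $W$ be the union of two disjoint cliques of size $m=\lfloor 2d/3\rfloor$. Add a set $P$ of $d-m-2$ vertices, and join each of them to a uniformly random $d$-element subset of $W$, independently. Degrees in $W$ are at most $d-3$.

Fix $U\subseteq W$ with $1\le|U|\le10$, and fix $u\in U$. The probability that $u$ is the only neighbour in $U$ of a given vertex of $P$ tends to $\frac34(\frac14)^{|U|-1}$ as $d\to\infty$, so it is at least $4^{-10}$ for large $d$. The number of such vertices of $P$ is binomial, and the probability that it is less than five is exponentially small in $d$. There are only $O(d^{10})$ pairs $(U,u)$. So for large $d$ we can fix the graph so that every pair has at least five such vertices.

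Let $A$ be a NE of an extension, and put $U=A\cap W$. By (R1) each clique contains at most $k$ vertices of $A$, so $|U|\le10$. Suppose that $u\in U$. The vertices of $P$ have no free slots, so five neighbours of $u$ have $u$ as their only neighbour in $A$. They play $a$ because $k\ge2$. This contradicts (R1) at $u$, because $k\le5$. Hence $W$ is forced to $b$, and $P$ is forced to $a$. Any vertex of $W$ serves as $z$, and no anchors are needed.
\end{proof}

\subsection{Joining the blocks}

\begin{lemma}\label{lem:layers}
Let $J$ be a source. For every $\ell\ge1$ there is a graph $H_\ell$, with vertices partitioned into layers $V_0,\dots,V_\ell$, such that:
\begin{itemize}
\item[(a)] $V_0$ induces a disjoint union of copies of $J$, whose number is positive and independent of $\ell$. Each copy of $z$ has one neighbour outside $V_0$, and the other vertices of $V_0$ have none.
\item[(b)] All vertices outside $V_0$ are forced. Each of $V_1,\dots,V_\ell$ contains a vertex that is forced to $b$ and has a free slot.
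\item[(c)] The bandwidth and the number of components of $H_\ell$ are bounded independently of $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\ge1$ let $V_i$ consist of $d^2$ disjoint copies of a fixed amplifier. Let $S_i$ and $T_i$ be the unions of their sets $S$ and $T$. For each free slot of $S_1$, put a copy of $J$ in $V_0$ and fill the slot by an edge to its vertex $z$. This gives (a).

For $1\le i<\ell$, fill the free slots of $S_{i+1}$ one at a time by edges to $T_i$. By (A2), the set $T_i$ keeps at least $d^2$ free slots throughout, and these lie on at least $d$ distinct vertices. A vertex of $S_{i+1}$ that still has a free slot has fewer than $d$ neighbours. So we can always continue without repeating an edge.

By Lemma \ref{lem:force} and induction on $i$, each $T_i$ is forced to $b$ and each $S_i$ to $a$. Each $T_i$ still has a free slot, which gives (b).

The layers have bounded size, and every edge lies within a layer or between consecutive layers. So the bandwidth is bounded. Every vertex of $S_i$ has a neighbour in $V_{i-1}$, and every vertex of $T_i$ has a neighbour in $S_i$, by (A1) for singletons. So every component meets $V_0$, which completes (c).
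\end{proof}

The remaining slots are filled by the standard doubling construction.

\begin{lemma}\label{lem:double}
Let $H$ have bandwidth at most $w$, and let $\nu$ be the number of its vertices that are not forced. Then $H$ has a $d$-regular extension $G$ of bandwidth at most $2^d(w+1)$ with $N(G)\le2^{2^d\nu}$.
\end{lemma}

\begin{proof}
If $H$ is not $d$-regular, take two disjoint copies of it and join the two copies of each vertex that has a free slot. Repeat with the new graph. Each round raises the minimum degree by one, so after at most $d$ rounds we reach a $d$-regular graph $G$.

The vertices of $G$ are partitioned into at most $2^d$ copies of $H$, and each added edge joins two copies of the same vertex. Listing the copies of each vertex consecutively, in the order of $H$, gives the bandwidth bound. The graph $G$ extends each copy of $H$, so all but at most $2^d\nu$ of its vertices are forced.
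\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Build $H_\ell$ from the source of Lemma \ref{lem:source}, and apply Lemma \ref{lem:double} with $\nu\le|V_0|$. The bandwidth and the number of NE of the resulting $d$-regular graph are bounded independently of $\ell$. The same is then true of its largest component. By Lemma \ref{lem:layers}(c), the size of that component tends to infinity with $\ell$.

(ii) Build $H_\ell$ from a lockable source, given by Lemma \ref{lem:lock} or Lemma \ref{lem:small}. The number $\alpha$ of anchors in $V_0$ does not depend on $\ell$, so we may fix $\ell>\alpha(d-k+1)$. By Lemma \ref{lem:layers}(b), there are $\ell$ distinct vertices outside $V_0$ that are forced to $b$ and have a free slot. Join each anchor to $d-k+1$ of them, using each at most once, and call the result $H$. Its degrees are at most $d$.

The vertices that were forced in $H_\ell$ remain forced in $H$. So the anchors are forced to $a$ by (R2), and then all of $V_0$ is forced because the sources are lockable. Thus every vertex of $H$ is forced. Fix one copy of $z$ in $H$. It still has at least two free slots.

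For any $m\ge1$, take $m$ disjoint copies of $H$ and join their chosen vertices $z$ in a path. This graph has bandwidth at most $2|V(H)|$, and all its vertices are forced. Lemma \ref{lem:double} with $\nu=0$ extends it to a $d$-regular graph with exactly one NE, whose bandwidth is bounded independently of $m$. The component containing the path has at least $m$ vertices and exactly one NE.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table \ref{tab:summary} puts the two cases side by side. For $d\ge25$ they cover every threshold, so neither theorem can be extended to another value of $k$.

\begin{table}[h]
\centering
\caption{The number of pure NE on connected $d$-regular graphs of bounded bandwidth, for $d\ge25$ and generic payoffs.}
\label{tab:summary}
\begin{tabular}{|c|l|}
\hline
Threshold & Number of NE\\ \hline
$k=1$ & always exponential in $n$\\
$2\le k\le5$ & can stay bounded, and can equal $1$ if $d\ge d_0$\\
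$6\le k\le (d-3)/2$ & can equal $1$\\
$(d-2)/2\le k\le (d+1)/2$ & always exponential in $n$\\ \hline
\end{tabular}
\end{table}

On the circular ladder the payoffs do not affect the growth rate of the number of NE. The next corollary shows that, in higher degree, they can decide whether there is any growth at all.

\begin{corollary}
Fix an anti-coordination game with $x\ne y$. For every sufficiently large $d$ for which its payoffs are generic, there are infinitely many connected $d$-regular graphs of bounded bandwidth on which it has exactly one pure NE. On the same graphs, every anti-coordination game with parameters $x'>(d-1)y'$ has exponentially many pure NE.
\end{corollary}

\begin{proof}
We may assume $y<x$. Then $k/d$ tends to $y/(x+y)\in(0,1/2)$, so $k\ge6$ and $d\ge\max(25,2k+3)$ for large $d$. Apply Theorem \ref{thm:upper}(ii). The second game is generic with threshold $1$, so Theorem \ref{thm:lower} applies to it.
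\end{proof}

The hypothesis $x\ne y$ is necessary, since for $x=y$ the complement of a NE is another NE. The restriction to pure strategies is also necessary, since playing $a$ with probability $y/(x+y)$ at every vertex is always a mixed equilibrium.

Theorem \ref{thm:upper} also applies to some degrees below $25$. The game with $x=9y$ has $k=2$ when $d=13$, and part (i) applies. The game with $x=2y$ has $k=6$ when $d=17$. There (\ref{eq:amp}) reads $442>420$, and part (ii) applies.

\section{Further study}\label{sec:further}

We have not determined the smallest degrees at which these phenomena occur. By the two theorems, exponential growth at bounded bandwidth first fails at a degree between $10$ and $13$. A unique pure NE first occurs at a degree between $10$ and $17$. We have also made no attempt to optimise $d_0$ or the bandwidth of the examples.

We do not know whether (\ref{eq:star}) gives exponential growth on all $d$-regular graphs, including expanders. When $d$ is odd, $x=y$ and the graph is bipartite, exchanging the strategies on one side turns all but two of the NE into internal partitions. These are partitions into two non-empty sets in which every vertex has at least half of its neighbours in its own set. A positive answer would therefore prove, for bipartite graphs of odd degree, the conjecture of DeVos that all sufficiently large $d$-regular graphs have an internal partition (see [\citet{Shapko}] for its status).

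\appendix

\section{Three calculations}\label{app:arith}

\paragraph{Inequality (\ref{eq:star}).}
For $k=1$ its left side is zero. For $k\ge2$ it follows from
\[
d+2+\frac1d=\frac{(d+1)^2}{d}<\frac{2k(k+1)}{k-1}=2k+4+\frac{4}{k-1}.
\]
This holds if $d\le2k+2$, because $d\ge k$. It also holds if $d\le9$. In that case the left side is less than $12$, and the right side is at least $12$ since $2k(k+1)-12(k-1)=2(k-2)(k-3)\ge0$.

\paragraph{Condition (\ref{eq:amp}) for $d\ge\max(25,2k+3)$.}
The case $k=2$ is immediate. For $k\ge3$ the coefficient $k^2-k-4$ is positive, so it is enough to check the inequality with a lower bound in place of $d$. For $k\ge11$ we use $2k+3$:
\[
(2k+3)(k^2-k-4)-2k(k^2-1)=k^2-9k-12>0.
\]
For $3\le k\le10$ we use $25$:
\[
\begin{array}{c|cccccccc}
k&3&4&5&6&7&8&9&10\\ \hline
25(k^2-k-4)&50&200&400&650&950&1300&1700&2150\\
2k(k^2-1)&48&120&240&420&672&1008&1440&1980
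\end{array}
\]

\paragraph{The class sizes in Lemma \ref{lem:lock}.}
Let $k\ge6$ and $m=\lceil k/2\rceil$. The sums of $h$ integers from $[m,k-2]$ are all the integers in $[hm,h(k-2)]$. No integer is missed between the intervals for $h$ and $h+1$ provided that $h(k-2-m)\ge m-1$. This holds for all $h\ge4$. For $k=6$ it reads $h\ge2$. For $k\ge7$ we have $m\ge4$ and $k\ge2m-1$, so $h(k-2-m)\ge4(m-3)\ge m-1$. Hence every integer that is at least $4m$ is such a sum, and $d-1\ge2k+2\ge4m$.

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{AS}
N. Alon and J. H. Spencer. \emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem[Behrens et~al.(2022)]{BAKZ}
F. Behrens, G. Arpino, Y. Kivva and L. Zdeborov\'a. (Dis)assortative partitions on random regular graphs. arXiv:2202.10379, 2022.

\bibitem[Bramoull\'e(2007)]{Bramoulle}
Y. Bramoull\'e. Anti-coordination and social interactions. \emph{Games and Economic Behavior} 58:30--49, 2007.

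\bibitem[Bramoull\'e et~al.(2014)]{BKD}
Y. Bramoull\'e, R. Kranton and M. D'Amours. Strategic interaction and networks. \emph{American Economic Review} 104:898--930, 2014.

\bibitem[Erd\H{o}s et~al.(1985)]{EFF}
P. Erd\H{o}s, P. Frankl and Z. F\"uredi. Families of finite sets in which no set is covered by the union of $r$ others. \emph{Israel Journal of Mathematics} 51:79--89, 1985.

\bibitem[Favaron(1985)]{Favaron}
O. Favaron. On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence. \emph{Journal of Combinatorial Theory, Series B} 39:101--102, 1985.

\bibitem[Kahn and Park(2019)]{KP}
J. Kahn and J. Park. The number of maximal independent sets in the Hamming cube. arXiv:1909.04283, 2019.

\bibitem[Kearns et~al.(2001)]{KLS}
M. Kearns, M. L. Littman and S. Singh. Graphical models for game theory. In \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 253--260, 2001.

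\bibitem[Lipton and Tarjan(1980)]{LT}
R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing} 9:615--627, 1980.

\bibitem[McDiarmid(1989)]{McDiarmid}
C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics 1989}, 148--188. Cambridge University Press, 1989.

\bibitem[Qiu et~al.(2023)]{Qiu}
Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns and A. Vullikanti. Networked anti-coordination games meet graphical dynamical systems: equilibria and convergence. arXiv:2301.02889, 2023.

\bibitem[S\'anchez Mu\~noz and Mc Gettrick(2021)]{SM}
V. S\'anchez Mu\~noz and M. Mc Gettrick. Nash equilibria in certain two-choice multi-player games played on the ladder graph. arXiv:2101.09103, 2021.

\bibitem[Shapko et~al.(2026)]{Shapko}
D. Shapko, E. Yurov, D. Iarochkin, A. Mamleev and A. Solganik. Regular graphs without internal partitions or external bisections. arXiv:2612.27709, 2026.

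\bibitem[Spink(2013)]{Spink}
H. Spink. Local maxima of quadratic Boolean functions. arXiv:1310.1570, 2013.

\end{thebibliography}

\end{document}
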